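\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Empirical Goldstein Stationarity Does Not Generalize:\\
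Lower Bounds and Sharp Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To obtain population guarantees in private nonsmooth nonconvex optimization, \citet{klt} assert that Goldstein stationarity transfers from the empirical loss to the population loss, up to error $\beta$, given $\widetilde O(d/\beta^2)$ samples. We show that no sample size suffices, and that the failure affects standard algorithms. For every $n$ there are Lipschitz losses on $\R^2$, with a convex population loss, on which every full-batch gradient-span method has constant population error, however long it runs.

We then find the exact cost of two remedies. On a domain of radius $R$, smoothing at radius $r$ requires $\Theta(d\log(R/r)/\beta^2)$ samples. Assuming $H$-weak convexity and enlarging the Goldstein radius by $r$ requires $\Theta(d\log(R/r+RH)/\beta^2)$. The first bound restores the population guarantee of their private algorithm, and shows that no general transfer theorem can improve its $d/\beta^2$ term. Finally, no estimator has sample complexity independent of the radius $\alpha$: on the line, the optimal dependence is $\Theta(\log\log(1/\alpha))$.
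\end{abstract}

\section{Introduction}

Let $f(\,\cdot\,;\xi):\R^d\to\R$ be $L$-Lipschitz losses, and let $\xi_1,\dots,\xi_n$ be independent draws from a distribution $\mathcal P$. We compare the two objectives
\begin{align*}
F(x)&:=\E_{\xi\sim\mathcal P}[f(x;\xi)], &&\text{(population)}\\
\hF(x)&:=\frac1n\sum_{i=1}^n f(x;\xi_i). &&\text{(empirical)}
\end{align*}
Without smoothness or convexity, the usual goal is an $(\alpha,\beta)$-Goldstein stationary point \citep{goldstein,zhang20}. We write this as $G_\alpha(F,x)\le\beta$, where $G_\alpha(F,x)$ is the least norm of a convex combination of subgradients taken within distance $\alpha$ of $x$.

Single-pass methods work with $F$ directly \citep{o2nc,ztc}. Methods that reuse data optimize $\hF$, and so they need a generalization argument. \citet{klt} reuse data to reduce the sample cost of differential privacy (DP). For the passage to the population, their Proposition~5.1 states that any output $x$ confined to a set of diameter $R$ satisfies, with probability $1-\zeta$,
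\begin{equation}\label{eq:claim}
G_\alpha(F,x)\le G_\alpha(\hF,x)+\widetilde O\Big(L\sqrt{d\log(R/\zeta)/n}\Big).
\end{equation}
This is the source of the first term in their sample complexity
\begin{equation}\label{eq:klt}
\widetilde O\left(\frac{d}{\beta^2}+\frac{d^{3/4}}{\varepsilon\alpha^{1/2}\beta^{3/2}}\right),
\end{equation}
and it has since been used as the benchmark for Lipschitz losses \citep[Table~1]{chen}. However, the proof of \eqref{eq:claim} invokes a theorem of \citet{mei} that assumes regular Hessians.

Subdifferentials are known to behave badly without such assumptions. \citet{tian} disproved uniform laws of large numbers for them, for Lipschitz losses on $\R$ and convex losses on $\R^2$; see also \citet{areces}. Their Corollary~3 exhibits empirical local minimizers converging to a nonstationary point, which already contradicts \eqref{eq:claim} for small enough $\alpha$. Positive rates are known for Moreau envelopes of weakly convex losses \citep{davis}, for convex-composite losses \citep{ruan}, and for stable algorithms \citep{chen}. These works leave open whether optimization algorithms actually reach the misleading points, and what the optimal replacement for \eqref{eq:claim} is.

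\subsection{Our contributions}

We address both questions. Table~\ref{tab} collects the resulting bounds.

\begin{enumerate}[leftmargin=*]
\item \textbf{All full-batch span methods overfit (Theorem~\ref{thm:span}):}
For every $d\ge2$, $n\ge1$ and $N\ge500$, we give a distribution over $N$ smooth losses on which every method that stays in the span of the empirical gradients has population error
\[
\Omega\big(L\min\{1,\sqrt{N/n}\}\big).
\]
Thus these methods need as many samples as it takes to learn $\mathcal P$ in total variation, and for $N\ge n$ their error is constant. The class includes the optimal algorithm of \citet{o2nc} run with exact gradients of $\hF$.

\item \textbf{Sharp generalization rates (Theorems~\ref{thm:upper} and~\ref{thm:lower}):}
We prove two corrected forms of \eqref{eq:claim}, one for smoothed losses and one for weakly convex losses, and show that both are tight up to absolute constants. The first recovers \eqref{eq:klt}. The lower bounds hold at a point chosen before seeing the data, so they also apply to perfectly private outputs. They further show that \eqref{eq:claim} fails for convex losses.

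\item \textbf{Every estimator pays for a small radius (Theorem~\ref{thm:loglog}):}
The corrected bounds diverge as the radius tends to zero, and some divergence is unavoidable. With the other parameters fixed, any estimator needs $\Omega(\log\log(1/\alpha))$ samples, even without privacy. This is tight for $d=1$.
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Route to population stationarity} & \textbf{Samples} & \textbf{Theorem}\\ \hline\hline
Any full-batch span method, $d\ge2$ & $\infty$ & \ref{thm:span}\\ \hline
Transfer, convex losses, same radius & $\infty$ & \ref{thm:lower}\\ \hline
Transfer, $H$-weakly convex, radius $+\,r$ & $\Theta\big(d\log(R/r+RH)/\beta^2\big)$ & \ref{thm:upper}, \ref{thm:lower}\\ \hline
Transfer after smoothing at radius $r$ & $\Theta\big(d\log(R/r)/\beta^2\big)$ & \ref{thm:upper}, \ref{thm:lower}\\ \hline
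Best estimator, $d=1$, fixed $\beta$ & $\Theta(\log\log(1/\alpha))$ & \ref{thm:loglog}\\ \hline
\end{tabular}
\caption{Worst-case sample sizes for $L=1$. ``Transfer'' is a guarantee for all $x,\alpha$ with $\|x\|+\alpha\le R$. In those rows $d\ge3$, and both $1/\beta$ and the argument of the logarithm exceed an absolute constant.}
\label{tab}
\end{table}

\subsection{Our techniques}

In Theorem~\ref{thm:span}, the direction of the first gradient encodes the histogram of the sample, so each histogram owns a line through the origin. In a thin tube around each line we add a perturbation of population mean zero. Its mean under the owning histogram cancels the transversal gradient exactly. The algorithm therefore never leaves the tube, which misses all population stationary points.

Encoding a sample in gradients is an idea from lower bounds in stochastic convex optimization \citep{amir,livni,schliserman}. Those bounds concern excess risk and need a dimension that grows with $n$. Our perturbations are tiny in value but large in gradient, which is why two dimensions suffice.

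For weakly convex losses we compare difference quotients at dyadic step sizes. Their increments need not be small, so ordinary chaining does not apply. They are almost nonnegative, however. An increment with large variance must then have a large mean, and this mean pays for its own sampling error. The resulting bound has no $\log n$ factor, in contrast with the $\sqrt{d\log(n)/n}$ rate of \citet{davis} for the Moreau envelope.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, $\B(x,\alpha)$ is a closed ball, and $\B_\alpha=\B(0,\alpha)$. The symbol $\hE$ averages over the sample. The letters $c,C$ stand for positive absolute constants that may change between occurrences. Losses are jointly measurable and integrable in $\xi$. We fix a radial $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals $1$ on $\B_1$ and vanishes outside $\B_2$, with gradient and Hessian norms at most $C$.

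\paragraph{Nonsmooth analysis.}
Let $\partial h$ be the Clarke subdifferential of a Lipschitz function $h$, and put
\[
\partial_\alpha h(x)=\conv\bigcup_{y\in\B(x,\alpha)}\partial h(y),
\qquad
G_\alpha(h,x)=\min_{g\in\partial_\alpha h(x)}\norm g .
\]
We say that $h$ is $H$-smooth if $\nabla h$ is $H$-Lipschitz, and $H$-weakly convex if $h+\frac H2\norm{\cdot}^2$ is convex. The latter class contains all convex and all $H$-smooth functions. The smoothing $h_r(x)$ is the average of $h$ over $\B(x,r)$. It is $C^1$, and $\nabla h_r(x)$ is the average of $\nabla h$ over that ball.

\begin{fact}\label{fact}
Let $h$ be Lipschitz and $\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item $G_\alpha(h,x)\ge\gamma$ if and only if some unit vector $u$ satisfies $\inner{g,u}\ge\gamma$ for all $y\in\B(x,\alpha)$ and $g\in\partial h(y)$.
\item $h(y)-h(z)=\inner{g,y-z}$ for a subgradient $g$ at some point of the segment $[y,z]$.
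\item If $\inner{\nabla h,u}\ge\gamma$ almost everywhere on an open set, then $\inner{g,u}\ge\gamma$ for every subgradient $g$ at a point of that set.
\end{enumerate}
\end{fact}

Item (i) is convex separation. Items (ii) and (iii) follow from Theorems~2.3.7 and~2.5.1 of \citet{clarke}.

\paragraph{Concentration.}
In addition to the inequalities of Hoeffding, Efron--Stein and Paley--Zygmund, we use two bounds for averages of $n$ i.i.d.\ variables. If $Z\ge0$, then with probability at least $1-e^{-\lambda}$ \citep{maurer},
\begin{equation}\label{eq:lowertail}
\hE Z\ge\E Z-\sqrt{2\lambda\,\E [Z^2]/n}.
\end{equation}
If $X$ is a random vector with $\norm X\le L$, then \citep{pinelis}
\begin{equation}\label{eq:pinelis}
\Pr\big[\|\hE X-\E X\|\ge t\big]\le2\exp(-nt^2/8L^2).
\end{equation}

\section{Failure of generalization}\label{sec:fail}

We begin with the most extreme way in which \eqref{eq:claim} can fail. The example uses the random slopes of \citet{tian}, spread over the whole line.

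\begin{proposition}\label{prop:all}
For every $\gamma\in(0,1)$ there is a distribution over $L$-Lipschitz losses on $\R$ such that, almost surely,
\[
G_0(\hF,x)=0\quad\text{and}\quad G_\alpha(F,x)\ge(1-\gamma)L
\qquad\text{for all } n\ge1,\ x\in\R,\ \alpha\ge0 .
\]
\end{proposition}

Here the misleading gradients are rare, and one might hope that a reasonable algorithm never meets them. The main theorem of this section rules this out for a broad class of algorithms.

\begin{definition}
A \emph{full-batch $\tau$-span method} is a possibly randomized algorithm that makes finitely many adaptive queries to $\nabla\hF$. Each query, and the output, must lie within distance $\tau$ of the linear span of the gradients received earlier.
\end{definition}

For $\tau=0$ this covers gradient descent from the origin with arbitrary step sizes, momentum, norm clipping and averaging. It also covers the online-to-nonconvex conversion of \citet{o2nc} with oracle $\nabla\hF$. That method is the base algorithm of \citet{klt}, and it provably makes $G_\alpha(\hF,\cdot)$ arbitrarily small. Taking $\tau>0$ allows small perturbations of the query points.

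\begin{theorem}[Span methods]\label{thm:span}
Let $d\ge2$, $n\ge1$, $N\ge500$ and $L,\rho>0$. Set
\[
k=\Big\lceil\frac N{d-1}\Big\rceil,\qquad
\tau=\frac{\rho}{300(n+1)^k},\qquad
\beta=cL\min\Big\{1,\sqrt{N/n}\Big\}.
\]
There are $N$ losses on $\R^d$, each $C^\infty$, $L$-Lipschitz and $(CL/\tau)$-smooth, whose uniform distribution has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $F$ is convex. Both $F(0)-\inf F$ and $\hF(0)-\inf\hF$ are at most $C\beta\rho$.
\item With probability at least $3/4$, there is a line $\ell$ through the origin such that every $x$ within distance $\tau$ of $\ell$ satisfies $\nabla\hF(x)\in\ell$ and $G_\rho(F,x)\ge\beta$.
\end{enumerate}
On the event in (ii), the output of every full-batch $\tau$-span method has $G_\rho(F,x^{\rm out})\ge\beta$.
\end{theorem}

\begin{remark}
For $d=2$ and $N=\max\{n,500\}$, the error is $\Omega(L)$ at every sample size. The instance itself is easy. By (i) and the guarantee of \citet{o2nc}, a single pass over $O(L^2/\beta^2)$ individual samples finds a $(\rho,\beta/2)$-stationary point of $F$ with constant probability.
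\end{remark}

\begin{remark}\label{rem:span}
Taking $N=(d-1)k\ge500$ gives error $\Omega(L\min\{1,\sqrt{dk/n}\})$ in two settings:
\begin{itemize}
\item the losses are $H$-smooth, with $H\rho/L\ge C(n+1)^k$;
\item a $0$-span method is run on $\hF_r$, with $\rho/r\ge300(n+1)^k$.
\end{itemize}
The second holds because $\nabla\hF_r(x)\in\ell$ whenever $x\in\ell$ and $r\le\tau$. The largest admissible $k$ is of order $\log(H\rho/L)/\log(n+1)$ or $\log(\rho/r)/\log(n+1)$, respectively. So in these regimes \emph{every} span method incurs the worst-case error of Theorem~\ref{thm:upper} on a domain of radius $O(\rho)$, up to a factor $\sqrt{\log(n+1)}$.
\end{remark}

We now give the construction at scale $\rho=1$, and normalize the Lipschitz constant at the end. The three lemmas below are proved in Section~\ref{sec:proofs}.

\paragraph{Lines.}
Assign to the atoms $\xi\in[N]$ distinct vectors $a_\xi$ of the form $(n+1)^je_i$, with $2\le i\le d$ and $0\le j<k$. Let $\bar a$ be their mean. A histogram is a vector $\nu\in\mathbb Z_{\ge0}^N$ with sum $n$. Define
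\[
p_\xi=\frac{a_\xi-\bar a}{20(n+1)^{k-1}},\qquad
p(\nu)=\frac1n\sum_\xi\nu_\xi p_\xi,\qquad
w_\nu=e_1+e_2+p(\nu).
\]
The vectors $p_\xi$ sum to zero, have first coordinate zero, and have norm at most $1/10$. Let $\ell_\nu$ be the line spanned by $w_\nu$, and let $\Pi_\nu$ be the orthogonal projection onto it.

\begin{lemma}[Separation]\label{lem:sep}
No point of norm at least $1$ is within distance $2\tau$ of both $\ell_\nu$ and $\ell_{\nu'}$, for $\nu\ne\nu'$.
\end{lemma}

\paragraph{Perturbations.}
Fix a convex $C^\infty$ function $\psi\ge0$ with $\psi(t)=|t|$ for $|t|\ge1$. Let
\begin{align*}
b(x)&=\psi(x_1-10)+\psi(x_2-30),\\
b_\nu(x)&=b(x)-\chi(x)\inner{p(\nu),x},\\
v_\nu(x)&=\chi\Big(\frac{x-\Pi_\nu x}{\tau}\Big)\big(b_\nu(\Pi_\nu x)-b_\nu(x)\big).
\end{align*}

\begin{lemma}[Regularity]\label{lem:reg}
The function $v_\nu$ vanishes on $\B_1$ and at distance more than $2\tau$ from $\ell_\nu$. It satisfies $|v_\nu|\le C\tau$, $\norm{\nabla v_\nu}\le C$ and $\norm{\nabla^2v_\nu}\le C/\tau$.
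\end{lemma}

\paragraph{Coefficients.}
Let $\theta=\frac18\min\{1,\sqrt{N/n}\}$ and $\Delta(\nu)=\sum_\xi|\nu_\xi/n-1/N|$. Call $\nu$ \emph{typical} if $\Delta(\nu)\ge\theta$.

\begin{lemma}[Coefficients]\label{lem:coef}
The sample histogram is typical with probability at least $3/4$. For each typical $\nu$ there is $\sigma_\nu:[N]\to[-2/\theta,2/\theta]$ such that
\[
\frac1N\sum_\xi\sigma_\nu(\xi)=0,\qquad \frac1n\sum_\xi\nu_\xi\sigma_\nu(\xi)=1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Define
\[
f(x;\xi)=b(x)-\chi(x)\inner{p_\xi,x}+\sum_{\nu\text{ typical}}\sigma_\nu(\xi)\,v_\nu(x).
\]
By Lemmas~\ref{lem:sep} and~\ref{lem:reg}, the functions $v_\nu$ have disjoint supports. Hence $f(\,\cdot\,;\xi)$ is $(C/\theta)$-Lipschitz and $C/(\theta\tau)$-smooth. Moreover $|f-b|\le C(1+\tau/\theta)\le C$, since $\tau\le1/n$ and $\theta\ge1/(8\sqrt n)$. Both $p_\xi$ and $\sigma_\nu(\xi)$ have mean zero, so $F=b$. As $b\ge0$ and $b(0)=40$, both initial gaps are at most $C$.

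Suppose that the sample histogram $\nu$ is typical, and let $x$ be within distance $\tau$ of $\ell_\nu$. All $v_{\nu'}$ with $\nu'\ne\nu$ vanish at $x$, and $\hE\sigma_\nu=1$. Therefore
\[
\hF(x)=b_\nu(x)+v_\nu(x)=b_\nu(\Pi_\nu x).
\]
It follows that $\nabla\hF(x)\in\ell_\nu$ in the interior of the tube, and on its boundary by continuity.

Next, we cannot have both $|x_1-10|\le2$ and $|x_2-30|\le2$. Otherwise $z=\Pi_\nu x$ would have $|z_1|\le13$ and $z_2\ge27$, whereas $|z_2|\le1.1|z_1|$ on $\ell_\nu$. So one of the first two partial derivatives of $b$ is constant on $\B(x,1)$, with value $1$ or $-1$. Fact~\ref{fact}(i) gives $G_1(F,x)\ge1$.

Replacing $f(x;\xi)$ by $\beta\rho f(x/\rho;\xi)$, with $\beta=L\theta/C$, yields (i) and (ii). Finally, induction over the queries shows that all gradients received by a $\tau$-span method lie in $\ell$. Its output is therefore within distance $\tau$ of $\ell$.
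\end{proof}

\section{Sharp generalization rates}\label{sec:rates}

We now give two valid forms of \eqref{eq:claim}. Both enlarge the radius on the population side.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let the losses be $L$-Lipschitz, and let $R,r>0$ and $\zeta\in(0,1)$. Each of the following holds with probability at least $1-\zeta$, simultaneously for all $x$ and $\alpha\ge0$ with $\norm x+\alpha\le R$.
\begin{enumerate}[label=(\alph*)]
\item With no further assumption,
\[
G_{\alpha+r}(F,x)\le G_\alpha(\hF_r,x)+CL\sqrt{\frac{d\log(2+R/r)+\log(1/\zeta)}n}.
\]
\item If the losses are $H$-weakly convex, then
\[
G_{\alpha+r}(F,x)\le G_\alpha(\hF,x)+CL\sqrt{\frac{d\log(2+R/r+RH/L)+\log(1/\zeta)}n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The private guarantee survives]
The proof of Theorem~4.1 in \citet{klt} bounds the expectation of $G_\alpha(\hF_\alpha,x^{\rm out})$, which is more than their statement records. Their output lies within distance $DT$ of the initial point, where $D$ is the clipping radius and $T$ is the number of steps. Apply part (a) around that point, with $r=\alpha$ and $R=DT+\alpha$. The additional error in $G_{2\alpha}(F,x^{\rm out})$ has expectation at most $\beta$ once
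\[
n\ge CL^2d\log(3+DT/\alpha)/\beta^2 .
\]
So \eqref{eq:klt} follows from their empirical analysis without \eqref{eq:claim}.
\end{remark}

Both parts of Theorem~\ref{thm:upper} are optimal already for $x=0$ and $R=\alpha$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge1$ and $\alpha>0$, and write $\beta(\lambda)=cL\min\{1,\sqrt{d\log(\lambda)/n}\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $d\ge1$ and $0<s\le\alpha/C$. There is a distribution over $L$-Lipschitz, $(L/s)$-smooth losses for which $F$ is linear with slope at least $\beta(\alpha/s)$. With probability at least $3/4$,
\[
G_\alpha(\hF,0)=G_\alpha(\hF_s,0)=0 .
\]
\item Let $d\ge3$ and $0\le r\le\alpha/C$. There is a distribution over convex $L$-Lipschitz losses for which $G_{\alpha+r}(F,0)\ge\beta(\alpha/r)$, while $G_\alpha(\hF,0)=0$ with probability at least $3/4$. For $r=0$ we read $\beta(\alpha/r)=cL$.
\end{enumerate}
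\end{theorem}

Part (a) with $s=r$ matches Theorem~\ref{thm:upper}(a). Part (a) with $s=L/H$, together with part (b), matches Theorem~\ref{thm:upper}(b). The algorithm that always returns $0$ is $0$-DP. Hence no argument that uses only privacy and a bound on $G_\alpha(\hF,\cdot)$ or $G_\alpha(\hF_r,\cdot)$ can improve Theorem~\ref{thm:upper}.

\section{Dependence on the radius for arbitrary estimators}\label{sec:radius}

The logarithms in Theorem~\ref{thm:upper} are the price of accepting any empirical stationary point. A carefully designed estimator might avoid them. Indeed, for convex losses on the line, the sample complexity of finding a stationary point need not depend on any smoothness scale \citep{foster}. We show that nonconvex losses behave differently.

Let $n^*_d$ be the least $n$ for which some estimator returns an $(\alpha,\beta)$-stationary point of $F$ with probability at least $3/4$, for every distribution over $L$-Lipschitz losses on $\R^d$ with $F(0)-\inf F\le\Phi$. The estimator sees the $n$ sampled functions in full and has unlimited computation.

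\begin{theorem}[Arbitrary estimators]\label{thm:loglog}
Suppose that $\beta\le L/4$ and $K:=\Phi/(\alpha\beta)\ge C$. Then
\[
n_d^*\ge c\,\frac L\beta\log\log K\quad\text{for every }d\ge1,
\qquad\text{and}\qquad
n_1^*\le C\,\frac{L^2}{\beta^2}\log\log K .
\]
\end{theorem}

The lower bound hides the minimizer at a leaf of a binary tree of depth about $\log K$. At each level, a sample may show a decoy subtree distributed exactly like the correct one. With too few samples, there are many levels at which all of them do so.

The upper bound is a bisection that stops at its first ambiguous comparison. This stopping rule is the one in the BetweenThresholds algorithm of \citet{bsu}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
List the open intervals with rational endpoints as $I_1,I_2,\dots$, with each appearing infinitely often. Choose inductively disjoint compact nowhere dense sets $E_j\subset I_j$ of positive measure. This is possible because $I_j\setminus(E_1\cup\dots\cup E_{j-1})$ contains an interval. Let $\xi=(\xi^{(j)})_{j\ge1}$ consist of independent $\mathrm{Bernoulli}(\gamma)$ bits, and put
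\[
f(x;\xi)=L\int_0^x\Big(1-\sum_j\xi^{(j)}\mathbf 1_{E_j}(t)\Big)\,dt .
\]
Then $F'\ge(1-\gamma)L$ almost everywhere, so Fact~\ref{fact} gives the claim about $F$.

Fix $n$ and a rational interval $I$. Almost surely, some $j$ with $I_j=I$ has $\xi^{(j)}_1=\dots=\xi^{(j)}_n=1$. For this $j$, $\hF'=0$ almost everywhere on $E_j$. There are countably many pairs $(n,I)$, so almost surely the zeros of $\hF'$ are dense for every $n$. The Clarke subdifferential contains all limits of gradients, and hence $0\in\partial\hF(x)$ for all $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
The counts $\nu_\xi$ are the base-$(n+1)$ digits of the coordinates of $\sum_\xi\nu_\xi a_\xi$. Distinct histograms thus give distinct integer vectors, and so
\[
\norm{w_\nu-w_{\nu'}}\ge\frac{1}{20n(n+1)^{k-1}}\ge15\tau .
\]
Both vectors have first coordinate $1$. Keeping only the components of the wedge product that involve this coordinate gives $\norm{w_\nu\wedge w_{\nu'}}\ge\norm{w_\nu-w_{\nu'}}$. Both vectors also have norm at most $\sqrt2+0.1<\sqrt3$. Hence $\sin\angle(\ell_\nu,\ell_{\nu'})\ge5\tau$.

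The sine of the angle is a metric on lines, being the operator norm of the difference of their projections. If $\norm x\ge1$ and $x$ were within $2\tau$ of both lines, the triangle inequality through the line $\R x$ would give $\sin\angle(\ell_\nu,\ell_{\nu'})\le4\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $h=b_\nu\circ\Pi_\nu-b_\nu$. On $\B_1$ we have $b_\nu(x)=40-\inner{w_\nu,x}$. The projection $\Pi_\nu$ maps $\B_1$ into itself and preserves this inner product, so $h=0$ on $\B_1$. The cutoff factor in $v_\nu$ vanishes at distance more than $2\tau$ from $\ell_\nu$.

The gradient and Hessian of $b_\nu$, and hence of $h$, are bounded by $C$. Since $h=0$ on $\ell_\nu$, we get $|h|\le C\tau$ on the support of the cutoff. The cutoff has gradient at most $C/\tau$ and Hessian at most $C/\tau^2$. The product rule now gives the three bounds.
\end{proof}

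\begin{proof}[Proof of Lemma~\ref{lem:coef}]
If $n<N/2$, more than half of the atoms are unobserved, so $\Delta\ge1/2\ge\theta$.

Now suppose $n\ge N/2$. Each $X=\nu_\xi-n/N$ is a centered binomial variable with variance $v\ge n/(2N)\ge1/4$, and $\E X^4\le3v^2+v\le7v^2$. H\"older's inequality gives
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\sqrt{v/7},
\qquad\text{so}\qquad
\E\Delta\ge\sqrt{\frac N{14n}}\ge2\theta .
\]
Replacing one sample changes $\Delta$ by at most $2/n$, so $\Var\Delta\le2/n$ by Efron--Stein. By Chebyshev's inequality, $\Pr[\Delta<\frac12\E\Delta]\le112/N\le1/4$.

For a typical $\nu$, let $s_\xi=\sign(\nu_\xi/n-1/N)$ and $\bar s=\frac1N\sum_\xi s_\xi$. Set $\sigma_\nu(\xi)=(s_\xi-\bar s)/\Delta(\nu)$. This has uniform mean zero and absolute value at most $2/\theta$. Its mean under $\nu/n$ is $\sum_\xi(\nu_\xi/n-1/N)s_\xi/\Delta(\nu)=1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rates}}

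\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We use a change of measure, as in PAC-Bayesian bounds \citep{mcallester}. By the theorems of Rademacher and Fubini, for almost every $z$ the loss is almost surely differentiable at $z$. For such $z$, dominated convergence gives $\nabla F(z)=\E\nabla f(z;\xi)$. Integrating \eqref{eq:pinelis} then shows that
\[
W(z):=\exp\Big(\frac{n}{24L^2}\|\nabla\hF(z)-\nabla F(z)\|^2\Big)
\]
has expectation at most $2$. By Markov's inequality, with probability at least $1-\zeta$ the average of $W$ over $\B_{R+r}$ is at most $2/\zeta$.

On this event, for each $y\in\B_R$, the average of $W$ over $\B(y,r)$ is at most $2(1+R/r)^d/\zeta$. Jensen's inequality yields
\[
\|\nabla\hF_r(y)-\nabla F_r(y)\|^2\le\frac{24L^2}n\big(d\log(1+R/r)+\log(2/\zeta)\big).
\]
Finally, $\nabla F_r(y)\in\partial_{\alpha+r}F(x)$ for all $y\in\B(x,\alpha)$. Taking convex combinations proves the claim.
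\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Rescale the losses so that $L=1$, and put
\[
\Lambda=\log(2+R/r+RH),\qquad \eta=\sqrt{\frac{d\Lambda+\log(1/\zeta)}n},\qquad s=\min\{r,R,1/H\}.
\]
We may assume $\eta\le1/2$, since $G_{\alpha+r}(F,x)\le1$. Let $J=\lceil\log_2(1/\eta)\rceil$ and $s_j=2^{-j}s$.

\emph{Difference quotients.} For $y\in\B_R$ and a unit vector $u$, define
\[
a_j(y,u;\xi)=\frac{f(y;\xi)-f(y-s_ju;\xi)}{s_j}\in[-1,1].
\]
The function $t\mapsto f(y-tu;\xi)+Ht^2/2$ is convex, so $a_j-Hs_j/2$ is nondecreasing in $j$. As $Hs_j\le2^{-j}$, this gives
\begin{equation}\label{eq:mono}
a_i\ge a_j-2^{-j}\qquad\text{for all } i\ge j.
\end{equation}
Since $\hF$ is also $H$-weakly convex, its subgradient inequality gives
\begin{equation}\label{eq:subgrad}
\inner{g,u}\ge\hE a_J-2^{-J}\qquad\text{for all } g\in\partial\hF(y).
\end{equation}

\emph{Discretization.} Let $\mathcal N_j$ be the product of a $4^{-j}s$-net of $\B_R$ and a $2^{-j}$-net of the unit sphere. Since $R/s\le e^\Lambda$, we may take $\log|\mathcal N_j|\le Cd(\Lambda+j)$. Given $(y,u)$, let $b_j$ denote $a_j$ evaluated at the nearest net points. The Lipschitz property gives $|b_j-a_j|\le3\cdot2^{-j}$. By \eqref{eq:mono},
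\[
Z_j:=b_{j+1}-b_j+6\cdot2^{-j}\in[0,8],
\]
and in particular $\E Z_j^2\le8\,\E Z_j$.

As $(y,u)$ varies, $Z_j$ ranges over at most $|\mathcal N_j||\mathcal N_{j+1}|$ functions of $\xi$. Apply \eqref{eq:lowertail} to each of them with
\[
\lambda=\log\big(2^{j+2}|\mathcal N_j||\mathcal N_{j+1}|/\zeta\big)\le C(j+1)n\eta^2,
\]
and apply Hoeffding's inequality to each possible $b_0$. With probability at least $1-\zeta$, for all $(y,u)$ and $0\le j<J$,
\begin{equation}\label{eq:event}
(\hE-\E)b_0\ge-C\eta,\qquad(\hE-\E)Z_j\ge-C\eta\sqrt{(j+1)\,\E Z_j}.
\end{equation}

\emph{Using population nonstationarity.} Assume \eqref{eq:event}, and fix $x,\alpha$ with $\norm x+\alpha\le R$. We may suppose that $\gamma:=G_{\alpha+r}(F,x)>0$. Let $u$ be the direction from Fact~\ref{fact}(i), and let $y\in\B(x,\alpha)$.

Each segment $[y-s_ju,y]$ lies in $\B(x,\alpha+r)$, so $\E a_j\ge\gamma$ for all $j$ by Fact~\ref{fact}(ii). Define the slack $S=\E a_J-\gamma\ge0$. For $j<J$, inequality \eqref{eq:mono} gives $\E a_{j+1}-\E a_j\le S+2^{-j-1}$, and hence
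\[
\E Z_j\le S+11\cdot2^{-j}.
\]
Summing \eqref{eq:event} over $j$, we obtain
\begin{align*}
(\hE-\E)b_J
&\ge-C\eta-C\eta\sum_{j<J}\sqrt{j+1}\,\big(\sqrt S+2^{-j/2}\big)\\
&\ge-C\eta-C\eta J^{3/2}\sqrt S\\
&\ge-C\eta-C\eta^2J^3-S .
\end{align*}
The last step is the AM--GM inequality. By the choice of $J$, we have $\eta J^3\le C$ and $2^{-J}\le\eta$. Together with \eqref{eq:subgrad}, this shows that every $g\in\partial\hF(y)$ satisfies
\[
\inner{g,u}\ge\E a_J+(\hE-\E)b_J-7\cdot2^{-J}\ge\E a_J-S-C\eta=\gamma-C\eta .
\]
The same $u$ works for all $y\in\B(x,\alpha)$, so $G_\alpha(\hF,x)\ge\gamma-C\eta$.
\end{proof}

The lower bounds use the following standard estimate.

\begin{lemma}\label{lem:max}
Let $M\ge e^{10}$ and $\theta=\frac19\min\{1,\sqrt{\log(M)/n}\}$. Consider $M$ independent averages, each of $n$ uniform signs. With probability at least $3/4$, one of them is at least $\theta$ and another is at most $-\theta$.
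\end{lemma}

\begin{proof}
We show that a single average is at least $\theta$ with probability at least $1/(4\sqrt M)$. The failure probability is then at most $2e^{-\sqrt M/4}\le1/4$.

For $n\le4$, all signs are positive with probability at least $1/16$, which suffices. For $n\ge5$, let $S$ be the sum of the signs and let $\lambda=\min\{1,\sqrt{\log(M)/(2n)}\}$, so that $n\lambda^2\ge5$. By Paley--Zygmund,
\[
\Pr\big[e^{\lambda S}\ge\tfrac12\cosh^n\lambda\big]\ge\tfrac14(1+\tanh^2\lambda)^{-n}\ge\tfrac14e^{-n\lambda^2}\ge\frac1{4\sqrt M}.
\]
Since $\log\cosh\lambda\ge\lambda^2/3$, this event implies $S/n\ge\lambda/3-\log(2)/(n\lambda)\ge\lambda/6\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $y_1,\dots,y_M$ be a maximal $5s$-separated subset of $\B_\alpha$. Then $M\ge(\alpha/5s)^d$, so $\log M\ge\max\{10,\frac d2\log(\alpha/s)\}$ when $\alpha/s$ is large. Take $\theta$ from Lemma~\ref{lem:max}, and let $\phi(z)=z_1\chi(z)$. For uniform $\sigma\in\{\pm1\}^M$, define
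\[
f(x;\sigma)=cL\Big(\theta x_1-s\sum_{m=1}^M\sigma_m\,\phi\Big(\frac{x-y_m}s\Big)\Big).
\]
The summands have disjoint supports, so for small $c$ the loss is $L$-Lipschitz and $(L/s)$-smooth. Its mean is $F(x)=cL\theta x_1$.

On $\B(y_m,s)$ the empirical loss is affine, and therefore
\[
\nabla\hF(y_m)=\nabla\hF_s(y_m)=cL(\theta-\hE\sigma_m)e_1 .
\]
On the event of Lemma~\ref{lem:max}, one of these multiples of $e_1$ is nonpositive and another is positive. Their convex hull contains $0$.

(b) We use disjoint spherical caps, as in \citet{feldman}. Write $x=(t,z)\in\R\times\R^{d-1}$. Let $W$ be a set of $M$ antipodal pairs of unit vectors in $\R^{d-1}$, with all pairwise distances greater than $4\sqrt{r/\alpha}$. For $r>0$, a volume argument gives such a set with $M\ge(c\alpha/r)^{(d-2)/2}$. Then $\log M\ge\max\{10,cd\log(\alpha/r)\}$ when $\alpha/r$ is large. For $r=0$, take any $M\ge e^{n+10}$.

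Let $v_w=(-1,w)/\sqrt2$ for $w\in W$. At each $x\in\B_{\alpha+r}$, at most one $w$ has $\inner{v_w,x}\ge\alpha$. Indeed, two such vectors would satisfy
\[
4-\tfrac12\norm{w-w'}^2=\norm{v_w+v_{w'}}^2\ge\frac{4\alpha^2}{(\alpha+r)^2}\ge4-\frac{8r}\alpha,
\]
contrary to the separation of $W$.

Draw a uniform sign $\sigma_w=\sigma_{-w}$ independently for each pair, take $\theta$ from Lemma~\ref{lem:max}, and set
\[
f(x;\sigma)=\frac L2\left(\frac{(1+\theta)\,t}{2\sqrt2}+\max_{w\in W}\frac{1+\sigma_w}2\big(\inner{v_w,x}-\alpha\big)_+\right).
\]
This loss is convex and $L$-Lipschitz. Near any point of $\B_{\alpha+r}$ at most one hinge is nonzero, and its mean coefficient is $1/2$. So every subgradient of $F$ on that ball has $t$-coordinate at least $L\theta/(4\sqrt2)$. This proves the bound on $G_{\alpha+r}(F,0)$.

With probability at least $3/4$, some $w$ has $\hE\sigma_w\ge\theta$. Its empirical coefficient is then at least $(1+\theta)/2$. At the two kinks $\alpha v_{\pm w}\in\B_\alpha$, the function $\hF$ therefore has the subgradients
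\[
\frac L2\Big(\frac{1+\theta}{2\sqrt2}\,e_1+\frac{1+\theta}2\,v_{\pm w}\Big)=\frac{L(1+\theta)}{4\sqrt2}\,(0,\pm w).
\]
Their average is zero, so $G_\alpha(\hF,0)=0$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:radius}}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}, lower bound]
It suffices to treat $d=1$, since the losses may ignore all other coordinates. Let $k=\lfloor\log_2(K/16)\rfloor$. Identify the nodes of a complete binary tree of depth $k$ with the dyadic subintervals of $I=[0,4\alpha2^k)$, so that leaves have length $4\alpha$.

\emph{The distribution.} Each internal node independently designates a uniformly random child as its \emph{true child}. These choices are hidden, and they determine $\mathcal P$. Following true children from the root leads to a leaf $\ell^*$, with midpoint $t^*$.

To draw a sample, declare each internal node \emph{open} independently with probability $1/4$. The root is \emph{visible}. The true child of a visible node is visible, and its other child is visible exactly when the node is open. The visible set determines a function $g:\R\to\{\pm1\}$ as follows:
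\begin{itemize}
\item $g=-1$ to the left of $I$, and $g=1$ to its right;
\item on a visible leaf, $g=-1$ on the left half and $g=1$ on the right half;
\item on an invisible child of a visible node, $g=-1$ for a left child and $g=1$ for a right child.
\end{itemize}
With probability $q=4\beta/L$ the sample is \emph{informative}, and its loss is $L\int_0^xg(t)\,dt$. Otherwise its loss is zero.

\emph{Stationary points.} Outside $I$ and on $\ell^*$, we always have $g(t)=\sign(t-t^*)$ for $t\ne t^*$. For any other $t$, this identity holds whenever the last common ancestor of $t$ and $\ell^*$ is closed, which has probability $3/4$. Hence, almost everywhere,
\[
2\beta\le\sign(t-t^*)F'(t)\le4\beta .
\]
Thus $F(0)-\inf F\le16\alpha\beta2^k\le\Phi$. By Fact~\ref{fact}, every $(\alpha,\beta)$-stationary point is within $\alpha$ of $t^*$, and so it identifies $\ell^*$.

\emph{The posterior.} Condition on there being $m$ informative samples, and reveal their visible sets to the estimator. The likelihood of a visible set is a product over its internal nodes. A node with two visible children contributes $1/4$, whichever child is true. A node with one visible child contributes $3/4$ if that child is true, and $0$ otherwise. So the hidden choices remain independent under the posterior, and each is either known or uniform.

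An ancestor of $\ell^*$ is visible in every sample. Its choice stays uniform exactly when it is open in all $m$ samples. Let $\pi$ be the posterior law of the true leaf. Then $\pi(\ell^*)=2^{-U}$, where $U\sim\mathrm{Bin}(k,4^{-m})$. Any guess of $\ell^*$ is therefore correct with probability at most
\[
\E\max_\ell\pi(\ell)\le\Big(\E\sum_\ell\pi(\ell)^2\Big)^{1/2}=\big(\E\,\pi(\ell^*)\big)^{1/2}=\big(1-4^{-m}/2\big)^{k/2}\le\exp\big(-k4^{-m}/4\big).
\]
Suppose that $n\le L\log(k)/(128\beta)$. By Markov's inequality, $m\le8nq\le\frac14\log k$ with probability at least $7/8$, in which case $4^m\le\sqrt k$. The success probability is then at most $1/8+e^{-\sqrt k/4}$, which is below $3/4$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}, upper bound]
We use two independent samples, each of size $n=\lceil CL^2\log\log(K)/\beta^2\rceil$. For $j\in\mathbb Z$, let
\[
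\mu_j=\frac{F((j+1)\alpha)-F(j\alpha)}\alpha,
\]
and let $\hat\mu_j$ be its empirical version, an average of variables in $[-L,L]$. By Fact~\ref{fact}(ii), the set $\partial_\alpha F(j\alpha)$ contains both $\mu_{j-1}$ and $\mu_j$.

\emph{Finding a bracket.} Let $M=\lceil8K\rceil$. The average of $\mu_0,\dots,\mu_{M-1}$ is at least $-\Phi/(M\alpha)\ge-\beta/8$. By Hoeffding's inequality, the corresponding average on the first sample is at least $-\beta/4$, except with probability $e^{-n\beta^2/(128L^2)}$.

Draw $j_+\in\{0,\dots,M-1\}$ with probability proportional to $e^{\lambda\hat\mu_j}$, where $\lambda=n\beta/(2L^2)$. On the preceding event, the normalizing sum is at least $Me^{-\lambda\beta/4}$ by Jensen's inequality. If $\mu_j<-\beta$, Hoeffding's lemma gives
\[
\E e^{\lambda\hat\mu_j}\le e^{-\lambda\beta+\lambda^2L^2/(2n)}=e^{-3\lambda\beta/4}.
\]
Consequently $\Pr[\mu_{j_+}<-\beta]\le e^{-n\beta^2/(128L^2)}+e^{-\lambda\beta/2}\le1/12$. Symmetrically, we find $j_-\in\{-M,\dots,-1\}$ with $\Pr[\mu_{j_-}>\beta]\le1/12$.

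\emph{Bisection.} Now use the second sample. While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$. If $|\hat\mu_j|\le\beta/2$, return $j\alpha$. Otherwise set $j_+=j$ if $\hat\mu_j>0$, and $j_-=j$ if $\hat\mu_j<0$. When the two indices are adjacent, return $j_+\alpha$.

Compare this with the ideal bisection from the same bracket, which uses the signs of $\mu_j$, breaks ties in a fixed way, and never stops early. It visits at most $\lceil\log_2(2M)\rceil$ indices, all independent of the second sample. By Hoeffding's inequality and a union bound, with probability at least $11/12$ each of them has $|\hat\mu_j-\mu_j|\le\beta/2$.

On this event the actual bisection follows the ideal one until it stops. If it stops early, then $|\mu_j|\le\beta$. Otherwise it ends with adjacent indices satisfying $\mu_{j_-}\le\beta$ and $\mu_{j_+}\ge-\beta$, so the segment between these two values meets $[-\beta,\beta]$. In both cases the output is $(\alpha,\beta)$-stationary. The total failure probability is at most $1/4$.
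\end{proof}

\section{Discussion}

For Lipschitz losses, an empirical Goldstein guarantee alone says nothing about the population, and full-batch span methods realize this failure in the plane. An analysis that reuses data should therefore certify a stronger property, such as stationarity of the smoothed empirical loss. The algorithm of \citet{klt} does so, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact worst-case cost of transferring such a certificate.

Our results concern the statistical term of \eqref{eq:klt}, and give no new lower bound on its privacy term. In particular, Theorem~\ref{thm:span} does not cover methods that add enough isotropic noise to leave the tube, as private methods generally do. It would be useful to know how much noise is needed to escape that lower bound.

Two questions about arbitrary estimators also remain. The bounds in Theorem~\ref{thm:loglog} differ by a factor of $L/\beta$. For fixed $d\ge2$, we do not know whether the optimal dependence on $1/\alpha$ is still doubly logarithmic.

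\end{document}
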